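# Computational information geometry: a short proof of the discretisation theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anaya-Izquierdo, Critchley, Marriott and Vos base their treatment of continuous models on a discretisation theorem: a finite partition of the sample space can reproduce the information geometry of an exponential family to any accuracy. This paper proves that theorem using one linear identity and one Taylor expansion. The same few lines handle the metric, the skewness tensor, the connections and all higher order terms, and they assume only that the sufficient statistic is bounded. The number of bins used is shown to be of optimal order, which also reveals a gap in the original argument for skewness. The accompanying results on likelihood are treated briefly.

## 1 Introduction

Three lines of work bear on what is lost when continuous data are grouped into bins. The first is statistical. It includes grouping corrections [8] and the fact, going back to Fisher [6], that the score of a statistic is the conditional mean of the full score. See [9] for second derivatives, and [2] and [4] for geometric accounts. The second is quantisation. There it is well known that replacing a random vector by its conditional mean changes the expectation of a smooth function only to second order [10, §4.2]. Losses of divergence and Fisher information under fine quantisation are studied in [11] and [5]. The third is computational information geometry [3], which places a discretised model in a finite simplex and computes Amari's geometry [1] there. The central result justifying this step is Theorem 4.2 of [3], called here the *discretisation theorem*.

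There are three aims: (1) to prove the discretisation theorem in full by a simpler argument, (2) to show that the order of the number of bins cannot be reduced, and (3) to give short proofs of the companion results on likelihood, one of which needs an additional hypothesis.

The idea is to differentiate the density rather than its logarithm. Binning is linear in the density, so it replaces each ratio $\partial^a f/f$, of whatever order, by its average over the bin. Amari's geometry is built from expectations of polynomials in these ratios, and so the second order bound from quantisation applies to all of it at once. Both ingredients belong to the literature above and are proved again where they are used. The contribution here is their combination, together with the matching lower bound.

### 1.1 Examples

Three running examples mark the limits of the results. None is needed for the proof of the main theorem.

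**Example 1. A statistic with an atom.** Let $\mathcal X$ be the union of the cube $[1,2]^p$ and the box $[-8,0]\times[1,2]^{p-1}$. Put $s(x)=x$ on the cube and $s(x)=0$ on the box, and let $f(x;\theta)\propto\exp\{\theta^Ts(x)\}$. Atoms of this kind arise under censoring. This example determines how many bins are needed.

**Example 2. Truncated exponential.** Let $f(x;\theta)\propto e^{\theta x}$ on $[0,1]$, with $\theta\in\mathbb R$. This example shows which approximations can be uniform in $\theta$.

**Example 3. Linear densities.** Let $f(x;\theta)=(\theta+2x)/(\theta+1)$ on $[0,1]$, with $0<\theta\le1$. This example concerns likelihood ratios when densities come close to zero.

### 1.2 Discretisation

Consider an exponential family
$$
f(x;\theta)=\nu(x)\exp\{\theta^Ts(x)-\psi(\theta)\},\qquad x\in\mathcal X,\quad\theta\in\Theta, \tag{1.1}
$$
where $\Theta\subset\mathbb R^p$ is open and $s$ is measurable, with Euclidean norm $|s(x)|\le R$. This covers the setting of [3], in which $s$ is uniformly continuous and $s(\mathcal X)$ is compact. Boundedness allows differentiation under the integral sign to any order. Of Amari's other regularity conditions we use only positive definiteness of the Fisher information, and only for its inverse and for maximum likelihood.

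Write $E$ for expectation under $f(\cdot\,;\theta)$ and put $S=s(X)$. For a finite measurable partition $\{B_k\}$ of $\mathcal X$, let $\kappa$ be the index of the bin containing $X$, and put
$$
\pi_k(\theta)=\int_{B_k}f(x;\theta)\,dx,\qquad \bar V=E(V\mid\kappa)
$$
for any bounded random vector $V$. A bin of probability zero has probability zero for every $\theta$ and is ignored. The *mesh* of the partition is $\max_k\operatorname{diam}s(B_k)$.

Subscripts $c$ and $d$ refer to the continuous and discretised families. Given labels $s_k\in s(B_k)$, the mean parameters are
$$
\mu_c=E(S),\qquad \mu_d=\sum_ks_k\pi_k=E(s_\kappa).
$$
In [3] the integrand of $\mu_c$ is printed as $x$. Since the labels are values of $s$, it must be read as $s(x)$. The norm $\|\cdot\|_\infty$ is the largest absolute entry.

### 1.3 Structure of paper

Section 2 specifies the quantities to be approximated. Section 3 states the theorem, compares the two proofs and gives the lower bound. Section 4 turns to likelihood. Appendix 1 records further quantities covered by the argument, and Appendix 2 contains the proofs.

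## 2 The terms of Amari's geometry

The theorem in [3] refers to all terms of Amari's geometry. It does not define this phrase, and its proof considers the mean, the Fisher information and the skewness. We make the general assertion precise as follows.

For a multi-index $a$, with derivatives taken in $\theta$, put
$$
W_a=\frac{\partial^af(X;\theta)}{f(X;\theta)}.
$$
First and second order ratios are written $W_i$ and $W_{ij}$.

**Definition 2.1.** A *moment term* is an expectation $E\,\Phi(W)$, where $W$ is a finite vector of the $W_a$ and $\Phi$ is a fixed polynomial. A *term* is a polynomial in moment terms and in the entries of the inverse Fisher information. The corresponding term of the discretised family is given by the same formula with $\pi_\kappa(\theta)$ in place of $f(X;\theta)$.

The metric, the skewness tensor and the $\alpha$-connections are moment terms:
$$
I_{ij}=E(W_iW_j),\qquad T_{ijl}=E(W_iW_jW_l),\qquad
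\Gamma^{(\alpha)}_{ij,l}=E\Big\{\Big(W_{ij}-\tfrac{1+\alpha}2W_iW_j\Big)W_l\Big\}.
$$
So is every expected product of log-likelihood derivatives, while the curvature tensors and their covariant derivatives are terms. Appendix 1 checks this, and also deals with curved subfamilies, divergences and the potential $\psi$.

## 3 The discretisation theorem

### 3.1 Approximation of the geometry

The following result contains Theorem 4.2 of [3]. For $\epsilon>1$ the partition for $\epsilon=1$ can be used.

**Theorem 3.1.** *For the family (1.1) and every $\epsilon\in(0,1]$, there is a finite measurable partition with $O(\epsilon^{-3p/2})$ bins for which each term of the discretised family is within $O(\epsilon)$ of the corresponding term of $f$. Uniformly over $\theta\in\Theta$ and over all labels $s_k\in s(B_k)$,*

*(a) $\|\mu_d-\mu_c\|=O(\epsilon)$, in any norm;*

*(b) $\|I_d-I_c\|_\infty=O(\epsilon^2)$;*

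*(c) $\|T_d-T_c\|_\infty=O(\epsilon^3)$.*

*More precisely, for every partition of mesh at most $\delta$ and every term $\tau$,*
$$
|\mu_d-\mu_c|\le\delta,\qquad |\tau_d-\tau_c|=O(\delta^2). \tag{3.1}
$$
*If $\tau$ does not involve the inverse metric, the implied constant depends only on $\tau$, $p$ and $R$. Otherwise the bound holds as $\delta\to0$, uniformly on any set where the eigenvalues of $I_c$ are bounded away from zero, and so on compact sets.*

*Proof.* Given in Appendix 2. $\square$

The mechanism is easy to see for the metric and the skewness. The continuous score is $U=S-\mu_c$ and the discretised score is $\bar U$. The residual $Z=U-\bar U=S-\bar S$ has length at most $\delta$ and mean zero on each bin. When products of $U=\bar U+Z$ are expanded, everything linear in $Z$ therefore has mean zero. What remains is
$$
\begin{aligned}
(I_c-I_d)_{ij}&=E(Z_iZ_j),\\
(T_c-T_d)_{ijl}&=E(\bar U_iZ_jZ_l+\bar U_jZ_iZ_l+U_lZ_iZ_j).
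\end{aligned} \tag{3.2}
$$
These are at most $\delta^2$ and $6R\delta^2$ in absolute value.

**Example 2** (continued). The restriction on terms involving the inverse metric cannot be removed. For $\theta\ge1$ the density is at most $2\theta$, and
$$
I_c=\theta^{-2}-e^\theta(e^\theta-1)^{-2}\le\theta^{-2}.
$$
Take any partition into $n$ bins. The intervals of half-length $h=1/(8n\theta)$ about the values of $\bar S$ have total probability at most $1/2$, so (3.2) gives $I_c-I_d\ge h^2/2$. Hence
$$
I_d^{-1}-I_c^{-1}\ge\frac{I_c-I_d}{I_c^2}\ge\frac{\theta^2}{128n^2},
$$
which is unbounded in $\theta$.

### 3.2 Comparison with the original proof

The only earlier proof known to us is that in [3], which proceeds one order at a time. It bounds the first three conditional cumulants of $S$ in each bin, and computes three derivatives of $\log\pi_k$ in terms of them. Passing from these derivatives to $I_d$ and $T_d$ then requires the Bartlett identities of orders two and three. Terms involving higher derivatives would need further calculations of the same kind.

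The present proof needs no derivatives of $\log\pi_k$, no conditional cumulants and no Bartlett identities. It has one identity and one estimate, and neither changes with the order of the term.

It also avoids a gap. With $\ell=\log\pi_\kappa$ and subscripts denoting derivatives, the third Bartlett identity is
$$
(T_d)_{ijl}=-E(\ell_{ijl})-E(\ell_{ij}\ell_l+\ell_{il}\ell_j+\ell_{jl}\ell_i).
$$
The proof in [3] takes a partition of mesh at most $\epsilon$, and its estimates show that $-E(\ell_{ijl})=(T_c)_{ijl}+O(\epsilon^3)$. The second expectation is not considered there, and in general it is of order $\epsilon^2$. Assertion (c) is nevertheless true, because the partition may be chosen finer. We take mesh $\epsilon^{3/2}$.

### 3.3 The number of bins

The next result shows that no choice of bins, whatever their shape, avoids this refinement.

**Theorem 3.2.** *In Example 1, every measurable partition into $n$ bins satisfies*
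$$
\|T_c(0)-T_d(0)\|_\infty\ge\frac{(2n)^{-2/p}}{144\,p}.
$$

*Proof.* Given in Appendix 2. $\square$

**Example 1** (continued). This family satisfies all the hypotheses of [3]. A grid of mesh $\epsilon$ has $O(\epsilon^{-p})$ bins, so its skewness error is at least a constant times $\epsilon^2$. An error of $O(\epsilon^3)$ requires at least a constant times $\epsilon^{-3p/2}$ bins. Thus both the number of bins in Theorem 3.1 and the rate $\delta^2$ in (3.1) are of the best possible order.

## 4 Likelihood

Corollary 4.1 of [3] follows from the same identity. The existence of the discretised estimate is part of the conclusion.

**Corollary 4.1.** *Fix a sample of size $N$ from (1.1) whose maximum likelihood estimate $\hat\theta_c$ exists in $\Theta$. Consider partitions of mesh at most $\delta$ in which no observation lies in a bin of probability zero. For small $\delta$, the discretised log-likelihood $\ell_d$ attains its maximum on $\Theta$, and every maximiser $\hat\theta_d$ satisfies*
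$$
|\hat\theta_d-\hat\theta_c|=O(\delta),\qquad
\|\nabla^2\ell_d(\hat\theta_d)-\nabla^2\ell_c(\hat\theta_c)\|_\infty=O(\delta).
$$

*Proof.* Given in Appendix 2. $\square$

A separate result, Theorem 4.1 of [3], concerns general densities with a common compact support and uniformly bounded gradients in $x$. It asserts that a finite partition approximates all log-likelihood ratios uniformly. Its proof uses a positive lower bound on the densities, which is absent from the statement. The statement fails without it.

**Example 3** (continued). Here $|\partial f/\partial x|\le2$. Every finite measurable partition of $[0,1]$ has a bin $B$ of positive length whose closure contains $0$. Take one observation $x\in B$. Since $f(y;\theta)\ge y$,
$$
\frac{\pi_B(\theta)}{\pi_B(1)}\ge\int_By\,dy>0,
\qquad\text{whereas}\qquad
\frac{f(x;\theta)}{f(x;1)}\le2(\theta+2x).
$$
The difference between the logarithms of these ratios is unbounded as $x$ and $\theta$ tend to $0$.

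The version below assumes the two facts that the original proof uses: the lower bound, and the Lipschitz bound which it takes from the mean value theorem.

**Theorem 4.1.** *Let $f(x;\theta)$ be Lebesgue densities with common compact support $\mathcal X$. Suppose that $f(x;\theta)\ge c>0$ and $|f(x;\theta)-f(y;\theta)|\le M|x-y|$ for all $x,y\in\mathcal X$ and all $\theta$. Given $\epsilon>0$ and $N$, there is a finite measurable partition such that*
$$
\big|\{\ell_d(\theta)-\ell_d(\theta_0)\}-\{\ell_c(\theta)-\ell_c(\theta_0)\}\big|\le\epsilon
$$
*for every sample in $\mathcal X^N$ and all $\theta,\theta_0$.*

*Proof.* Given in Appendix 2. $\square$

## 5 Discussion and further work

Of the three aims, (1) was met by observing that binning averages the ratios $\partial^af/f$, so that every term changes only to second order in the mesh. For (2), a family with an atom showed that this order is exact. For (3), the results on likelihood were recovered, with the lower bound on the density made explicit.

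The exponential form enters the estimate for moment terms only in showing that $W$ is bounded and varies by $O(\delta)$ on each bin. The estimate therefore holds for any regular family with these two properties. Unbounded sufficient statistics would need control of the tails, and are not considered here.

## Appendix 1: On the scope of the approximation

**Derivatives and curvature.** In either family, with $e_i$ the $i$th unit multi-index,
$$
\partial_iW_a=W_{a+e_i}-W_iW_a,\qquad
\partial_iE\,\Phi(W)=E\{\partial_i[\Phi(W)]+W_i\Phi(W)\}.
$$
The score is $W_i$, so the first rule makes every log-likelihood derivative a polynomial in the $W_a$. Together with $\partial_i(I^{-1})=-I^{-1}(\partial_iI)I^{-1}$, the two rules show that a derivative of a term is a term, with the same formula in both families. This covers connection coefficients with raised indices, curvature tensors, their contractions and their covariant derivatives.

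**Coordinates and subfamilies.** Let $\theta=\theta(u)$ be a smooth immersion. By the chain rule, derivative ratios in $u$ are linear combinations of the $W_a$. The coefficients depend only on $u$ and are the same in both families. Induced metrics, connections and embedding curvatures are therefore smooth functions of $u$ and of moment terms, wherever the metric is positive definite. By (3.1) they change by $O(\delta^2)$, locally uniformly in $u$.

**Divergences.** The $\alpha$-divergence between $\theta$ and $\theta+t$ is $E\,\Phi(W)$, where $\Phi$ is smooth on $(0,\infty)$ and now
$$
W=\frac{f(X;\theta+t)}{f(X;\theta)}=\frac{e^{t^TS}}{Ee^{t^TS}},\qquad
\bar W=\frac{\pi_\kappa(\theta+t)}{\pi_\kappa(\theta)}.
$$
For $|t|\le\rho$, this $W$ lies in $[e^{-2\rho R},e^{2\rho R}]$ and varies by at most $\rho e^{2\rho R}\delta$ on a bin. Expansion (A.3) below applies unchanged, giving an error $O(\delta^2)$.

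**Labels and the potential.** Since $|s_\kappa-S|\le\delta$ and both are bounded by $R$, each moment or cumulant of $s_\kappa$ is within $O(\delta)$ of that of $S$. Similarly, $\log Ee^{t^Ts_\kappa}$ is within $|t|\delta$ of $\log Ee^{t^TS}=\psi(\theta+t)-\psi(\theta)$.

## Appendix 2: Proofs

**Proof of Theorem 3.1.** Take any partition of mesh at most $\delta$. Then $|s_\kappa-S|\le\delta$, so $|\mu_d-\mu_c|\le\delta$.

Let $\tau_c=E\,\Phi(W)$ be a moment term. Differentiating $\pi_k=\int_{B_k}f\,dx$ gives
$$
\frac{\partial^a\pi_k}{\pi_k}=\frac1{\pi_k}\int_{B_k}\frac{\partial^af}{f}\,f\,dx=E(W_a\mid\kappa=k), \tag{A.1}
$$
and so $\tau_d=E\,\Phi(\bar W)$.

Now $W_a$ is the $a$th derivative at $t=0$ of $e^{t^TS}/Ee^{t^TS}$, whose denominator equals $1$ there. It is thus a fixed polynomial in $S$ and the moments of $S$. As $|S|\le R$, it is a bounded Lipschitz function of $S$, with constants free of $\theta$. Hence
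$$
|W|,\ |\bar W|\le C,\qquad |W-\bar W|\le C\delta, \tag{A.2}
$$
where $C$ depends only on $\tau$, $p$ and $R$. Taylor's formula on the ball of radius $C$ gives
$$
\Phi(W)-\Phi(\bar W)=\nabla\Phi(\bar W)^T(W-\bar W)+O(\delta^2). \tag{A.3}
$$
On each bin $\nabla\Phi(\bar W)$ is constant and $W-\bar W$ has mean zero. Taking expectations gives $\tau_c-\tau_d=O(\delta^2)$.

This bound passes to all terms. Indeed, moment terms are bounded, polynomials are Lipschitz on bounded sets, and inversion is Lipschitz on positive definite matrices whose eigenvalues are bounded away from zero. This proves (3.1).

Finally, put $\delta=\epsilon^{3/2}$. Cover the ball of radius $R$ by $O(\delta^{-p})$ disjoint half-open cubes of diameter $\delta$, and take their non-empty preimages under $s$ as bins. Since $\delta\le\epsilon$ and $\delta^2=\epsilon^3\le\epsilon^2\le\epsilon$, all the remaining assertions follow from (3.1). $\square$

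**Proof of Theorem 3.2.** At $\theta=0$ the density is $1/9$. Each coordinate $Y=S_i$ takes values in $\{0\}\cup[1,2]$ and has mean $1/6$. By (A.1), the two scores in this direction are $Y-\frac16$ and $\bar Y-\frac16$. Therefore
$$
(T_c-T_d)_{iii}=E(Y^3-\bar Y^3)-\tfrac12E(Y^2-\bar Y^2).
$$
The function $g(y)=\max(y^3-y^2,0)$ is convex on $[0,\infty)$ and equals $y^3-y^2$ at every value of $Y$. By Jensen's inequality,
$$
E(Y^3-Y^2)=Eg(Y)\ge Eg(\bar Y)\ge E(\bar Y^3-\bar Y^2).
$$
Hence $(T_c-T_d)_{iii}\ge\frac12E(Y^2-\bar Y^2)=\frac12E(Y-\bar Y)^2$. Summing over $i$,
$$
p\,\|T_c-T_d\|_\infty\ge\tfrac12E|S-\bar S|^2 .
$$

It remains to apply the usual volume argument of quantisation theory; compare [7]. The vector $\bar S$ takes at most $n$ values. Cubes of half-side $h=\frac12(2n)^{-1/p}$ about these values have total volume at most $1/2$. With probability at least $1/18$, then, $S$ lies in $[1,2]^p$ and outside all of them. Thus $E|S-\bar S|^2\ge h^2/18$, which gives the stated bound. $\square$

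**Proof of Corollary 4.1.** Since $s$ is bounded, both log-likelihoods extend smoothly to $\mathbb R^p$. The covariance $I_c$ remains positive definite there, because all members of the family have the same null sets. By (A.1) the two scores of one observation differ by $S-\bar S$, so $|\nabla(\ell_d-\ell_c)|\le N\delta$ everywhere.

Let $2c>0$ be a lower bound for the eigenvalues of $I_c$ on the closed unit ball about $\hat\theta_c$, and put $r=|\theta-\hat\theta_c|$. We have $\nabla^2\ell_c=-NI_c$. Taylor's formula for $r\le1$, and concavity for $r>1$, give
$$
\ell_c(\theta)-\ell_c(\hat\theta_c)\le-Ncr\min(r,1).
$$
Consequently
$$
\ell_d(\theta)-\ell_d(\hat\theta_c)\le Nr\{\delta-c\min(r,1)\}.
$$
If $\delta<c$, this is negative whenever $r>\delta/c$. So $\ell_d$ attains its maximum, and does so only in the ball $r\le\delta/c$. That ball lies in $\Theta$ for small $\delta$.

One observation contributes $W_{ij}-W_iW_j$ to $\nabla^2\ell_c$. By (A.1), it contributes the same expression in $\bar W$ to $\nabla^2\ell_d$. These differ by $O(\delta)$ uniformly in $\theta$, by (A.2). Since $\nabla^2\ell_c$ is smooth, moving its argument from $\hat\theta_d$ to $\hat\theta_c$ adds a further $O(\delta)$. $\square$

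**Proof of Theorem 4.1.** Choose $\delta>0$ with $2NM\delta/c\le\epsilon$, and a finite $\delta/2$-net of distinct points of $\mathcal X$. Assign each $x$ to its nearest net point, breaking ties by index. Each bin has diameter at most $\delta$. It also contains a relative neighbourhood of a point of the support, so its volume $|B_k|$ is positive.

For $x\in B_k$, the numbers $f(x;\theta)$ and $\pi_k(\theta)/|B_k|$ are at least $c$ and differ by at most $M\delta$. Their logarithms therefore differ by at most $M\delta/c$. Sum over the $N$ observations, at both $\theta$ and $\theta_0$. The volumes cancel, and the total error is at most $2NM\delta/c\le\epsilon$. $\square$

## References

[1] S. Amari. *Differential-Geometrical Methods in Statistics.* Lecture Notes in Statistics 28. Springer, second printing, 1990.

[2] S. Amari and H. Nagaoka. *Methods of Information Geometry.* Translations of Mathematical Monographs 191. American Mathematical Society, 2000.

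[3] K. Anaya-Izquierdo, F. Critchley, P. Marriott and P. W. Vos. Computational information geometry: theory and practice. arXiv:1209.1988, 2012.

[4] N. Ay, J. Jost, H. V. Lê and L. Schwachhöfer. Parametrized measure models. *Bernoulli*, 24, 2018. arXiv:1510.07305.

[5] R. Cabral Farias and J.-M. Brossier. Optimal scalar quantization for parameter estimation. arXiv:1310.6945, 2013.

[6] R. A. Fisher. Theory of statistical estimation. *Proc. Cambridge Philos. Soc.*, 22:700–725, 1925.

[7] S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions.* Lecture Notes in Mathematics 1730. Springer, 2000.

[8] D. V. Lindley. Grouping corrections and maximum likelihood equations. *Proc. Cambridge Philos. Soc.*, 46:106–110, 1950.

[9] T. A. Louis. Finding the observed information matrix when using the EM algorithm. *J. Roy. Statist. Soc. Ser. B*, 44:226–233, 1982.

[10] G. Pagès. Quadratic optimal functional quantization of stochastic processes and numerical applications. arXiv:0706.4450, 2007.

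[11] H. V. Poor. Fine quantization in signal detection and estimation. *IEEE Trans. Inform. Theory*, 34:960–972, 1988.
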